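# High dimensional PCA: the exact threshold for counting many spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ Gaussian observations on $p$ variables, where $p/n\to c$ and all but $k$ eigenvalues of the covariance matrix equal the noise variance. When $k$ is fixed, it can be estimated consistently once the spikes exceed the BBP threshold, which is $1+\sqrt c$ times the noise variance. AIC needs somewhat more, and Chakraborty, Mukherjee and Chakrabarti (2020) removed this "gap" by changing its penalty. We ask whether the gap can be removed when $k$ is only known to be below $\kappa p$.

It cannot, by any method, and we find the exact threshold $\lambda^*(c,\kappa)$ that replaces $1+\sqrt c$. Above it, a simple rule recovers $k$ uniformly over the parameter space. Below it, the worst-case probability that an estimator comes within any fixed distance of $k$ tends to zero. With no restriction on $k$, the threshold is $(1+\sqrt c)/(1-\sqrt c)$ for $c<1$ and is infinite for $c\ge1$. For $c<1$ we also show that no deterministic penalty brings an AIC-type criterion down to $\lambda^*$.

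## 1. Introduction

A user of Principal Components Analysis (PCA) must decide how many components to keep. In the spiked model of Johnstone (2001), this is a choice among $M_0,\dots,M_{p-1}$, where $M_k$ says that exactly $k$ population eigenvalues exceed a common noise level $\sigma^2$.

Let $p/n\to c$ with $k$ fixed. A spike produces an outlying sample eigenvalue when it exceeds $(1+\sqrt c)\sigma^2$, the threshold named after Baik, Ben Arous and Péché (2005). Smaller spikes cannot be detected consistently (Onatski, Moreira and Hallin, 2013, 2014). Bai, Choi and Fujikoshi (2018) showed that AIC needs a positive gap above this threshold. Chakraborty, Mukherjee and Chakrabarti (2020) retuned its penalty to obtain consistency with zero gap, a property shared by the estimator of Passemier and Yao (2014). Hu, Zhang, Guo and Zhu (2020) obtained an arbitrarily small gap for Gaussian data with $k=o(n^{1/3})$.

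These results cover a vanishing fraction of the $p$ models. This suggests two questions. *If the true model may be any $M_k$ with $k<\kappa p$, how much of a gap is unavoidable? Can a change of penalty still remove the rest?*

Half of the first question is essentially understood. Silverstein and Combettes (1992) found when the limiting sample spectrum splits into a noise part and a signal part. Bai and Silverstein (1999) proved that the signal part then contains exactly $k$ eigenvalues.

It does not follow that a split is necessary. Linear spectral statistics fluctuate only at order one, and one more spike changes their means at order one. Some statistic might therefore determine $k$ even when the scree plot shows nothing. The contiguity results cited above do not decide this, since they rest on asymptotics of spherical integrals of bounded rank.

Our main result, Theorem 3.2, is that a split is necessary. We know of no earlier sharp impossibility result for $k$ proportional to $p$. Theorem 3.1 supplies the matching estimator by making the known separation results uniform. Theorem 3.4 answers the second question in the negative.

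Section 2 gives the setup and the results we quote. Section 3 presents the ideas and theorems, Section 4 evaluates the threshold, and Section 5 concludes. Proofs are in the Appendix.

## 2. Problem setup and earlier results

The rows of the $n\times p$ matrix $\mathbf Y$ are independent $N(0,\mathbf\Sigma)$ vectors, and
$$p/n\to c\in(0,\infty).\tag{C1}$$
Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $\mathbf S_n=\mathbf Y^T\mathbf Y/n$. Put $r=\min(n,p)$, $N=\max(n,p)$ and $\bar c=\min(c,1)$. We write "whp" for "with probability tending to one".

For $0<\kappa\le1$ and $\lambda>1$, let $\mathcal S(\kappa,\lambda)$ be the set of covariance matrices whose eigenvalues satisfy
$$\lambda_1\ge\dots\ge\lambda_k\ge\lambda\sigma^2,\qquad \lambda_{k+1}=\dots=\lambda_p=\sigma^2\tag{C2}$$
for some $\sigma^2>0$ and some integer $0\le k<\kappa p$. The spikes need not be bounded or distinct. An estimator $\hat k$ is *uniformly consistent* if $\inf_{\mathcal S(\kappa,\lambda)}\mathbb P(\hat k=k)\to1$.

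### 2.1 Results from Random Matrix Theory

For a measure $\nu$ of mass $c$ with compact support in $(0,\infty)$, define
$$\psi(x)=x+x\int\frac{v}{x-v}\,\nu(dv),\qquad G(x)=\int\frac{v^2}{|x-v|^2}\,\nu(dv).$$
Then $\psi'=1-G$ on the real line, and $\operatorname{Im}\psi(x)=(1-G(x))\operatorname{Im}x$ for complex $x$.

The associated Marčenko–Pastur law is the unique probability measure $\mu$ on $[0,\infty)$ for which
$$\omega(z)=\Big(\int\frac{\mu(dx)}{z-x}\Big)^{-1}$$
satisfies $\psi(\omega(z))=z$ on the upper half-plane. Write $\nu_n=n^{-1}\sum_{i\le p}\delta_{\lambda_i}$.

**Lemma 2.1** (Silverstein, 1995; Silverstein and Choi, 1995; Bai and Silverstein, 1999).

(i) *The function $\omega$ extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$, $\mu$ has mass $\bar c$ and density $\rho=\operatorname{Im}\omega/(\pi|\omega|^2)$. A real $z$ is outside $\operatorname{supp}\mu$ if and only if $z=\psi(x)$ for a real $x\notin\{0\}\cup\operatorname{supp}\nu$ with $\psi'(x)>0$. In that case $x=\omega(z)$.*

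*Suppose further that the eigenvalues of $\mathbf\Sigma$ stay in a compact subset of $(0,\infty)$ and that $\nu_n\to\nu$ weakly.*

(ii) *The empirical spectral distribution of $\mathbf Y\mathbf Y^T/n$ converges to $\mu$ in probability.*

(iii) *Let $x>0$ stay a positive distance from the spectrum of $\mathbf\Sigma$, with $\psi'(x)>0$. Then whp $\#\{i:l_i>\psi(x)\}=\#\{i:\lambda_i>x\}$.*

By (i), if an interval on which $\psi'>0$ ends at a zero $x$ of $\psi'$, then $\psi(x)\in\operatorname{supp}\mu$.

The next lemma is a weak form of the rigidity theorem of Knowles and Yin (2017, Theorem 3.12).

**Lemma 2.2.** *Let $c\neq1$, and let the eigenvalues of $\mathbf\Sigma$ stay in a compact subset of $(0,\infty)$. Let $\mu_n,\omega_n$ correspond to $\nu_n$. Suppose that, for a fixed $\eta>0$:*

- *the support of $\mu_n$ in $(0,\infty)$ is an interval $[e_-,e_+]$ with $e_-\ge\eta$ and $e_+-e_-\ge\eta$;*
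- *the points $\omega_n(e_\pm)$ are at distance at least $\eta$ from the spectrum of $\mathbf\Sigma$;*
- *the density on this interval is at least $\eta\operatorname{dist}(x,\{e_-,e_+\})^{1/2}$.*

*Then whp $\max_{i\le r}|l_i-\gamma_i|\le n^{-3/5}$, where $\mu_n(\gamma_i,\infty)=(i-\frac12)/n$.*

**Lemma 2.3** (Bru, 1989). *Let $N>r$. Start an $n\times p$ matrix Brownian motion at a matrix with distinct positive singular values. Its singular values remain distinct and positive, and satisfy*
$$ds_i=d\mathsf B_i+\Big[\frac{N-r}{2s_i}+\frac12\sum_{j\ne i}\Big(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Big)\Big]d\tau,\tag{1}$$
*where $\mathsf B_1,\dots,\mathsf B_r$ are independent Brownian motions.*

The drift is locally Lipschitz on $\{s_1>\dots>s_r>0\}$, so (1) has a unique strong solution.

### 2.2 Criteria based on AIC

Let $p<n$, and let $\bar l_j$ be the mean of $l_{j+1},\dots,l_p$. An *AIC-type criterion* minimizes
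$$\mathrm{IC}_j=(p-j)\log\bar l_j-\sum_{i>j}\log l_i+\pi_{n,j},\tag{2}$$
where the penalties $\pi_{n,j}$ are arbitrary deterministic numbers.

The usual choice is $\pi_{n,j}=\alpha(j+1)(p+1-j/2)/n$, and $\alpha=2$ gives AIC. Put $h(x)=x-1-\log x$. The zero-gap criterion of Chakraborty et al. (2020) lets $\alpha$ approach $h((1+\sqrt c)^2)/c$ from above at a suitable rate.

## 3. Main ideas and results

### 3.1 The threshold

Suppose that $\sigma^2=1$ and that a fraction $t$ of the population eigenvalues equal $\lambda$. By Lemma 2.1, the sample spectrum splits when $G<1$ somewhere in $(1,\lambda)$. Elementary minimization gives
$$\Gamma_c(t,\lambda):=\inf_{1<x<\lambda}\Big\{\frac{c(1-t)}{(x-1)^2}+\frac{ct\lambda^2}{(\lambda-x)^2}\Big\}=\frac{c\,[(1-t)^{1/3}+(t\lambda^2)^{1/3}]^3}{(\lambda-1)^2}.$$
The inequality $\Gamma_c<1$ is the splitting condition of Silverstein and Combettes (1992). Define
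$$\lambda^*(c,\kappa)=\inf\Big\{\lambda>1:\max_{0\le t\le\kappa}\Gamma_c(t,\lambda)<1\Big\}.$$

As a function of $\lambda$, $\Gamma_c$ decreases strictly from $\infty$ to $ct$. As a function of $t$, it increases up to $t=\lambda/(1+\lambda)$, where it equals $c(\lambda+1)^2/(\lambda-1)^2$, and then decreases. There are therefore three cases.

- If $c\kappa\ge1$, then $\lambda^*=\infty$.
- If $c<1$ and $\kappa\ge(1+\sqrt c)/2$, then $\lambda^*=(1+\sqrt c)/(1-\sqrt c)$.
- Otherwise $\lambda^*$ is the unique root of $\Gamma_c(\kappa,\lambda)=1$.

### 3.2 Consistency above the threshold

The spikes may create several breaks in the sample spectrum, so we take the last one, in the spirit of Onatski (2010):
$$\hat k_\epsilon=\max\{1\le j<\kappa p:\ l_j>(1+\epsilon)l_{j+1}\},\qquad\max\emptyset=0.$$

**Theorem 3.1.** *Assume (C1) and $\lambda>\lambda^*(c,\kappa)$. For all sufficiently small fixed $\epsilon>0$, the estimator $\hat k_\epsilon$ is uniformly consistent on $\mathcal S(\kappa,\lambda)$. There is also one sequence $\epsilon_n\to0$ for which $\hat k_{\epsilon_n}$ is uniformly consistent for every $\lambda>\lambda^*(c,\kappa)$.*

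### 3.3 Impossibility below the threshold

**Theorem 3.2.** *Assume (C1) and $1<\lambda<\lambda^*(c,\kappa)$. For every sequence of estimators $\tilde k(\mathbf Y)$ and every fixed integer $R\ge0$,*
$$\inf_{\mathbf\Sigma\in\mathcal S(\kappa,\lambda)}\mathbb P_{\mathbf\Sigma}\big(|\tilde k-k|\le R\big)\to0.$$
*This remains true if it is known that $\sigma^2=1$ and that all spikes lie in $[\lambda,\Lambda]$, for any fixed $\Lambda>\lambda$.*

The proof avoids likelihood ratios and rests on three ideas.

First, we set aside a small part of the noise. Adding it back at the end makes two spectra nearly indistinguishable whenever their vectors of singular values are close in Euclidean norm.

Second, we add another part of the noise continuously, driving both spectra by the same Brownian motions in (1). Their difference solves a discrete parabolic equation. If the spectrum does not split, this equation spreads the effect of an extra spike over all singular values. This coupling is due to Bourgade, Erdős, Yau and Yin (2016). We estimate the spreading by the method of Nash (1958), which Erdős and Yau (2015) applied to such equations.

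Third, the remaining displacement depends analytically on the population eigenvalue being moved. It can therefore be cancelled, to any accuracy, by moving finitely many other spikes within $[\lambda,\Lambda]$.

Since $\lambda^*(c,\kappa)>1+\sqrt c$, and $\lambda^*(c,\kappa)\to1+\sqrt c$ as $\kappa\to0$, the two theorems determine when zero gap is possible.

**Corollary 3.3.** *Replace the bound $k<\kappa p$ in (C2) by $k\le k_n$. A uniformly consistent estimator exists for each $\lambda>1+\sqrt c$ if and only if $k_n=o(p)$.*

### 3.4 No penalty reaches the threshold

Criterion (2) compares $M_k$ with $M_{k+1}$ only through $l_{k+1}/\bar l_k$. Near $\lambda^*$, this ratio can be larger with $k$ very strong spikes than with $k+1$ weak ones. No penalty can then serve both cases.

**Theorem 3.4.** *Assume (C1) with $c<1$, and let $0<\kappa\le1$. There is $\lambda>\lambda^*(c,\kappa)$ with the following property. For any deterministic penalties, the minimizer $\hat k$ of (2), over any candidate set containing all $j<\kappa p$, satisfies*
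$$\inf_{\mathbf\Sigma\in\mathcal S(\kappa,\lambda)}\mathbb P_{\mathbf\Sigma}(\hat k=k)\to0.$$

## 4. Numerical illustration

Expanding the equation $\Gamma_c(\kappa,\lambda)=1$ for small $\kappa$ gives
$$\lambda^*(c,\kappa)=1+\sqrt c+\tfrac32\sqrt c\,(1+\sqrt c)^{2/3}\kappa^{1/3}+O(\kappa^{2/3}).$$
Because of the cube root, even a small fraction of spikes forces a noticeable gap. The following values of $\lambda^*$ come from the formulas of Section 3.1.

| | BBP | $\kappa=0.001$ | $\kappa=0.01$ | $\kappa=0.1$ | $\kappa=1$ |
|---|---|---|---|---|---|
| $c=1/4$ | 1.50 | 1.61 | 1.75 | 2.15 | 3 |
| $c=1$ | 2.00 | 2.27 | 2.68 | 4.21 | $\infty$ |

## 5. Conclusion

The BBP threshold suffices for counting spikes exactly when their number is known to be $o(p)$. With up to $\kappa p$ spikes, the best worst-case probability of a correct count jumps from zero to one at $\lambda^*(c,\kappa)$. For $c<1$, every AIC-type criterion needs a further gap. The results leave open the boundary case $\lambda=\lambda^*$ and the case of non-Gaussian data.

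## References

- Bai, Z. D., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Ann. Statist.* 46.
- Bai, Z. D. and Silverstein, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bourgade, P., Erdős, L., Yau, H.-T. and Yin, J. (2016). Fixed energy universality for generalized Wigner matrices. *Comm. Pure Appl. Math.* 69.
- Bru, M.-F. (1989). Diffusions of perturbed principal component analysis. *J. Multivariate Anal.* 29.
- Chakraborty, A., Mukherjee, S. S. and Chakrabarti, A. (2020). High dimensional PCA: a new model selection criterion. arXiv:2011.04470.
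- Erdős, L. and Yau, H.-T. (2015). Gap universality of generalized Wigner and β-ensembles. *J. Eur. Math. Soc.* 17.
- Hu, J., Zhang, J., Guo, J. and Zhu, J. (2020). Limiting laws and consistent estimation criteria for fixed and diverging number of spiked eigenvalues. arXiv:2012.08371.
- Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.
- Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169.
- Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Trans. Inform. Theory* 54.
- Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80.
- Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Rev. Econ. Stat.* 92.
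- Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
- Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42.
- Passemier, D. and Yao, J. (2014). Estimation of the number of spikes, possibly equal, in the high-dimensional case. *J. Multivariate Anal.* 127.
- Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.
- Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
- Silverstein, J. W. and Combettes, P. L. (1992). Signal detection via spectral theory of large dimensional random matrices. *IEEE Trans. Signal Process.* 40.

## 6. Appendix

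### 6.1 Preparatory lemmas

In Sections 6.1 and 6.2 we assume $\lambda<\lambda^*(c,\kappa)$. By continuity, there are $t\in(0,\kappa)$ and $\Lambda>\lambda$, with $\Lambda$ as close to $\lambda$ as we wish, such that $\Gamma_c(t,\Lambda)>1$.

We may assume $c\ne1$. Indeed, an estimator can ignore extra observations, and enlarging $n$ by a factor close to one preserves $\Gamma_c(t,\Lambda)>1$.

Fix $\theta\in(0,1/3)$ such that
$$\Gamma_c\Big(t,\frac{\Lambda+\tau}{1+\tau}\Big)>1\qquad\text{for all }\tau\in[-3\theta,0].\tag{3}$$

Call a sequence of diagonal matrices $\mathbf\Sigma$ *admissible* if its diagonal entries lie in $[1,\Lambda]$, with $tp+O(1)$ of them equal to $\Lambda$ and $(1-t)p+O(1)$ equal to $1$. Let $\mu_\tau,\rho_\tau,\omega_\tau$ correspond to
$$\nu_\tau=c(1-t)\delta_{1+\tau}+ct\,\delta_{\Lambda+\tau},$$
and put $I_\tau=[1+\tau,\Lambda+\tau]$.

**Lemma 6.1.** *There are constants $\eta,C>0$ such that the following hold for every $\tau\in[-3\theta,0]$.*

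(i) *$\operatorname{dist}(\omega_\tau(z),I_\tau)\ge\eta$ on the upper half-plane. The support of $\rho_\tau$ is an interval in $[1/C,C]$, on which $|\omega_\tau|\le C$.*

(ii) *Let $\mathbf\Sigma$ be admissible. For a sample with covariance $\mathbf\Sigma+\tau\mathbf I$, whp*
$$1/C\le l_r\le l_1\le C,\qquad |l_i-l_j|\le C(|i-j|/n)^{2/3}+n^{-1/2}\quad(i,j\le r).\tag{4}$$
*Moreover $\max_{i\le r}|l_i-Q_\tau(i/r)|\to0$ in probability, where $Q_\tau:[0,1]\to\operatorname{supp}\rho_\tau$ is the continuous, strictly decreasing function with $\mu_\tau(Q_\tau(u),\infty)=\bar cu$.*

*Proof.* We treat together $\nu_\tau$ and, for large $n$, the measure $\nu_n$ of $\mathbf\Sigma+\tau\mathbf I$. All constants are uniform.

By (3), the two large atoms alone give $G>1$ on a complex $\eta$-neighbourhood of $I_\tau$. For $\operatorname{Im}z>0$, the identity $\operatorname{Im}z=(1-G(\omega))\operatorname{Im}\omega$ gives $G(\omega(z))<1$. This proves the distance bound.

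On the real line, $G$ is strictly monotone on each side of $I_\tau$. Hence $G=1$ at exactly two real points $x_-<x_+$, one on each side. The function $\psi$ is concave to the left of $I_\tau$ and convex to the right. Put $e_\pm=\psi(x_\pm)$.

Since $\psi(0)=0$ and $\psi'(0)=1-c+o(1)$, the maximum $e_-$ is bounded away from zero. The representation $\psi(x)=x+\mathrm{const}+\int v^2(x-v)^{-1}\nu(dv)$ gives $e_+-e_-\ge x_+-x_-$. By Lemma 2.1(i), the support in $(0,\infty)$ is $[e_-,e_+]$.

Let $e_-<x<e_+$ and write $\omega(x)=w+\mathrm iv$. A real point with $G\le1$ is mapped by $\psi$ outside $(e_-,e_+)$, so $v>0$. Therefore $G(\omega(x))=1$, which bounds $|\omega(x)|$.

If $v$ is small, then $|G(w)-1|\le Cv^2$. Since $|G'|$ is bounded below on bounded sets outside $I_\tau$, we get $|w-x_\pm|\le Cv^2$ for one choice of sign. As $\psi'(x_\pm)=0$, it follows that $|x-e_\pm|\le Cv^2$. So the density is at least a constant times $\operatorname{dist}(x,\{e_-,e_+\})^{1/2}$.

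The quantile function is therefore Hölder continuous with exponent $2/3$, and Lemma 2.2 gives (4). The last assertion follows from (4) and Lemma 2.1(ii). ∎

For $u\in[1,\Lambda]$ and $x\in\operatorname{supp}\rho_\tau$, define
$$K_u(\tau,x)=\frac{|\omega_\tau(x)|^2}{|\omega_\tau(x)-\tau-u|^2}.$$
Let $\mathcal H$ be the real Hilbert space with norm
$$\|q\|_{\mathcal H}^2=\int_{-2\theta}^{-\theta}\!\int q(\tau,x)^2\,\frac{\rho_\tau(x)}{4x}\,dx\,d\tau.$$

Now let $\mathbf\Sigma,\mathbf\Sigma'$ be admissible. Suppose they agree except in $m$ positions, where they have entries $\alpha_1,\dots,\alpha_m$ and $\beta_1,\dots,\beta_m$ respectively. Here $m$ and these entries do not depend on $n$. Put
$$q=\sum_{\ell=1}^m\int_{\alpha_\ell}^{\beta_\ell}K_u\,du.\tag{5}$$

Using one standard Gaussian matrix $\mathbf Z$, set
$$\mathbf Y_{-3\theta}=\mathbf Z(\mathbf\Sigma-3\theta\mathbf I)^{1/2},\qquad\mathbf Y'_{-3\theta}=\mathbf Z(\mathbf\Sigma'-3\theta\mathbf I)^{1/2}.$$
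We evolve their singular values $s,s'$ over $[-3\theta,0]$ in two ways.

- In the *matrix coupling*, the same matrix Brownian motion is added to both matrices.
- In the *spectral coupling*, $s$ and $s'$ solve (1) with the same $\mathsf B_i$.

In either case $s(\tau)$ has the law of the singular values of a sample with covariance $\mathbf\Sigma+\tau\mathbf I$, and similarly for $s'(\tau)$. Write $l_i=s_i^2/n$, $l_i'=s_i'^2/n$ and $d=s'-s$.

**Lemma 6.2.** *In the spectral coupling there is a constant $A$ such that whp $\sum_i|d_i(\tau)|\le A\sqrt n$ for all $\tau$. Also $y=\sum_id_i^2$ satisfies*
$$\frac{dy}{d\tau}\le-\mathcal E,\qquad\mathcal E=\sum_{i<j}\frac{(d_i-d_j)^2}{(s_i-s_j)(s_i'-s_j')}.$$

*Proof.* Subtracting the two copies of (1) gives
$$2\dot d_i=-\frac{(N-r)d_i}{s_is_i'}-\sum_{j\ne i}\frac{d_i-d_j}{(s_i-s_j)(s_i'-s_j')}-\sum_{j\ne i}\frac{d_i+d_j}{(s_i+s_j)(s_i'+s_j')}.$$
All denominators are positive. Multiplying by $d_i$ and summing gives the inequality for $y$. Multiplying by $\operatorname{sgn}d_i$ and summing shows that $\sum|d_i|$ is nonincreasing.

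By Mirsky's inequality, the initial value of $\sum|d_i|$ is at most the nuclear norm of $\mathbf Y'_{-3\theta}-\mathbf Y_{-3\theta}$. This matrix has at most $m$ nonzero columns, each of length at most $2\sqrt{\Lambda n}$ whp. ∎

**Lemma 6.3.** *In either coupling, for every $\tau\in[-3\theta,0]$ and $j\ge1$,*
$$D_j(\tau):=\sum_i(l_i'^{\,j}-l_i^j)\longrightarrow j\int x^{j-1}q(\tau,x)\rho_\tau(x)\,dx\quad\text{in probability}.$$

*Proof.* Consider first the matrix coupling at a fixed time. Let $\mathbf B,\mathbf B'$ be the two $n\times n$ Gram matrices divided by $n$. Let $\mathbf B_0$ be their common part, obtained by deleting the $m$ special columns.

Those columns are Gaussian and independent of $\mathbf B_0$. The matrix determinant lemma and the law of large numbers for Gaussian quadratic forms give
$$\frac{\det(z-\mathbf B)}{\det(z-\mathbf B_0)}\to\prod_{\ell=1}^m\Big(1-\frac{\alpha_\ell+\tau}{\omega_\tau(z)}\Big)$$
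in probability, uniformly for large $|z|$. The same holds for $\mathbf B'$ with $\beta_\ell$. Taking logarithms,
$$\sum_{j\ge1}\frac{D_j}{jz^j}\to\sum_\ell\int_{\alpha_\ell}^{\beta_\ell}\frac{du}{\omega_\tau(z)-\tau-u}.$$

By Lemma 6.1(i), the integrand is bounded on the upper half-plane. It has negative imaginary part and is asymptotic to $1/z$. It is therefore the Cauchy transform of a probability density, which Stieltjes inversion identifies as $K_u(\tau,x)\rho_\tau(x)$. Comparing coefficients proves the lemma for the matrix coupling.

To pass to the spectral coupling, put $P_j=\sum_{i\le r}l_i^j$ and $P_j'=\sum_{i\le r}l_i'^{\,j}$. By Itô's formula, $P_j$ has drift
$$\frac jn\Big[\sum_{a+b=j-1}P_aP_b+(N-r+j-1)P_{j-1}\Big].$$
Hence in both couplings $D_0=0$ and
$$dD_j=j\Big[\sum_{a+b=j-1}\frac{P_a+P_a'}{n}D_b+\frac{N-r+j-1}{n}D_{j-1}\Big]d\tau+d\mathsf M_j.\tag{6}$$

By Lévy's maximal inequality, whp $l_1$ and $l_1'$ stay below a constant at all times. While they do, the local martingale $\mathsf M_j$ accumulates quadratic variation at rate at most $C_jy/n^2$ in the spectral coupling. In the matrix coupling the rate is at most $C_j\|\mathbf Y'-\mathbf Y\|_F^2/n^2$. Both rates are $O(1/n)$ whp, so $\sup_\tau|\mathsf M_j|\to0$ in probability.

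The coefficients in (6) are bounded whp and have deterministic limits that do not depend on the coupling. The initial values are the same in both couplings, and they converge by the first part. The system is triangular, so induction on $j$ shows that $D_j$ has the same deterministic limit in both couplings, uniformly in $\tau$. ∎

### 6.2 Impossibility proof

Let $\mathcal L(\mathbf\Sigma)$ denote the law of the singular values of $\mathbf Y$.

**Proposition 6.4.** *For $\mathbf\Sigma,\mathbf\Sigma'$ and $q$ as in (5),*
$$\limsup_{n\to\infty}d_{\mathrm{TV}}\big(\mathcal L(\mathbf\Sigma),\mathcal L(\mathbf\Sigma')\big)\le\|q\|_{\mathcal H}/\theta.$$

*Proof.* Use the spectral coupling, and work on the event of Lemma 6.2. Call a time *good* if both spectra satisfy (4). By Lemma 6.1 and Fubini's theorem, the Lebesgue measure of the other times is $o_P(1)$.

**Step 1: a block inequality.** For an integer $L\le\sqrt n$, divide the indices into $L$ blocks, according to which interval $((b-1)/L,b/L]$ contains $i/r$. For large $n$, each block has between $r/(2L)$ and $2r/L$ elements. Let $\Pi_L$ replace a vector by its block averages.

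At a good time, both $s$ and $s'$ vary by at most $C\sqrt n\,L^{-2/3}$ within a block. For a block $I$ with average $\bar d_I$,
$$\sum_{i<j,\ i,j\in I}(d_i-d_j)^2=|I|\sum_{i\in I}(d_i-\bar d_I)^2.$$
Keeping only pairs within blocks, we get $\mathcal E\ge C_1^{-1}L^{1/3}\|d-\Pi_Ld\|^2$. Thus at good times
$$y\le\|\Pi_Ld\|^2+C_1L^{-1/3}\mathcal E.\tag{7}$$
Lemma 6.2 also gives, for a constant $A_1$,
$$\|\Pi_Ld\|^2\le\frac{2L}{r}\Big(\sum_i|d_i|\Big)^2\le A_1L.$$

**Step 2: $y$ becomes bounded.** By Step 1, at a good time with $y\ge2A_1L$ we have
$$\frac{d}{d\tau}\log y\le-\frac{L^{1/3}}{2C_1}.$$
At all times $y$ is nonincreasing, and initially $y\le A^2n$.

Let $2^{j_n}$ be the largest power of two not exceeding $\sqrt n$. Taking $L=2^{j_n}$, we see that $y$ falls to $2A_12^{j_n}$ within $O(n^{-1/6}\log n)$ units of good time. For $j<j_n$, take $L=2^j$. The passage from $2A_12^{j+1}$ to $2A_12^j$ then uses at most $2C_12^{-j/3}$ units of good time.

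Fix $j_0$ with $\sum_{j\ge j_0}2C_12^{-j/3}<\theta/2$, and put $A_2=2A_12^{j_0}$. Then whp
$$y(\tau)\le A_2\quad(\tau\ge-2\theta),\qquad\int_{-2\theta}^0\mathcal E\,d\tau\le A_2.\tag{8}$$

**Step 3: the block averages.** Fix $\tau\in[-2\theta,-\theta]$ and write $Q=Q_\tau$. The signed measure
$$\xi_n=n^{-1/2}\sum_id_i\delta_{i/r}$$
has total variation at most $A$. By the mean value theorem and Lemma 6.1(ii),
$$D_j=2j\int Q^{j-1/2}\,d\xi_n+o_P(1).$$
Put $\phi=q(\tau,Q)/(2\sqrt Q)$. Lemma 6.3 gives
$$\int f\,d\xi_n\to\bar c\int_0^1f\phi\,du\quad\text{in probability}\tag{9}$$
for $f=Q^{j-1/2}$, $j\ge1$.

These functions span a dense subspace of $C[0,1]$, because $Q$ is continuous, positive and injective. So (9) holds for all continuous $f$. By (8) and Cauchy–Schwarz, $|\xi_n|$ gives mass at most $\sqrt{A_2(\delta+1/r)}$ to an interval of length $\delta$. Hence (9) also holds for indicators of intervals. For fixed $L$, therefore,
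$$\|\Pi_Ld\|^2\to\bar cL\sum_{b=1}^L\Big(\int_{(b-1)/L}^{b/L}\phi\Big)^2\le\bar c\int_0^1\phi^2=\int q(\tau,x)^2\frac{\rho_\tau(x)}{4x}\,dx.$$

Integrate (7) over the good times in $[-2\theta,-\theta]$. Using (8), monotonicity of $y$ and bounded convergence, we obtain
$$\theta\,y(-\theta)\le\|q\|_{\mathcal H}^2+C_1A_2L^{-1/3}+o_P(1).$$
Since $L$ is arbitrary, $y(-\theta)\le\|q\|_{\mathcal H}^2/\theta+o_P(1)$.

**Step 4: the remaining noise.** Let $\mathbf D(s)$ be the $n\times p$ matrix with diagonal $s$ and zeros elsewhere. Let $\mathbf Z_1$ be an independent standard Gaussian matrix. By orthogonal invariance, $\mathcal L(\mathbf\Sigma)$ is the law of the singular values of $\mathbf D(s(-\theta))+\sqrt\theta\,\mathbf Z_1$. The same holds for $\mathbf\Sigma'$ and $s'$.

Given $s(-\theta)$ and $s'(-\theta)$, these two Gaussian matrix laws are within total variation distance $\sqrt{y(-\theta)/\theta}$. Hence
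$$d_{\mathrm{TV}}\big(\mathcal L(\mathbf\Sigma),\mathcal L(\mathbf\Sigma')\big)\le\mathbb E\min\big\{1,\sqrt{y(-\theta)/\theta}\big\},$$
and Step 3 completes the proof. ∎

**Lemma 6.5.** *For every $\epsilon>0$ there are $m$ and lists $\alpha,\beta$ of length $m$ such that $\alpha_1=1$, all other entries of both lists lie in $[\lambda,\Lambda]$, and the function (5) has $\|q\|_{\mathcal H}<\epsilon$.*

*Proof.* Write
$$K_u=\frac{|\omega_\tau|^2}{(\omega_\tau-\tau-u)(\bar\omega_\tau-\tau-u)}.$$
By Lemma 6.1(i), this is holomorphic in $u$ on a complex neighbourhood of $[1,\Lambda]$, and is bounded there uniformly in $(\tau,x)$.

Suppose $f\in\mathcal H$ is orthogonal to $K_u$ for all $u\in(\lambda,\Lambda)$. By the identity theorem, $f$ is orthogonal to $K_u$ for all $u\in[1,\Lambda]$. Hence $\int_1^\Lambda K_u\,du$ lies in the closed span of $\{K_u:\lambda<u<\Lambda\}$. Choose finitely many $u_i\in(\lambda,\Lambda)$ and real $c_i$ with
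$$\Big\|\int_1^\Lambda K_u\,du+\sum_ic_iK_{u_i}\Big\|_{\mathcal H}<\epsilon.$$

As the integer $M$ tends to infinity, $M\int_{u_i}^{u_i+c_i/M}K_u\,du\to c_iK_{u_i}$ in $\mathcal H$. So take $(\alpha_1,\beta_1)=(1,\Lambda)$, followed by $M$ copies of each pair $(u_i,u_i+c_i/M)$, with $M$ large and fixed. ∎

**Proof of Theorem 3.2.** Fix an integer $J\geq1$ and $\epsilon>0$, and put $T=J(2R+1)$. Take $\alpha,\beta$ from Lemma 6.5.

For $0\le i\le T$, let the diagonal of $\mathbf\Sigma_i$ consist of $i$ copies of $\beta$, then $T-i$ copies of $\alpha$, then $\lfloor tp\rfloor$ entries $\Lambda$, and finally ones. These matrices are admissible and belong to $\mathcal S(\kappa,\lambda)$ for large $n$. If $\mathbf\Sigma_0$ has $k_0$ spikes, then $\mathbf\Sigma_i$ has $k_0+i$. Proposition 6.4, applied to consecutive pairs, gives
$$\limsup_n\,\max_{i\le T}d_{\mathrm{TV}}\big(\mathcal L(\mathbf\Sigma_0),\mathcal L(\mathbf\Sigma_i)\big)\le T\epsilon/\theta.$$

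Let $\bar{\mathbb P}_i$ be the law of $\mathbf Y$ when its covariance is a Haar-distributed rotation of $\mathbf\Sigma_i$. This law is invariant under left and right rotations. It is thus obtained from $\mathcal L(\mathbf\Sigma_i)$ by a Markov kernel that does not depend on $i$, so the same bound holds for the laws $\bar{\mathbb P}_i$.

The events $E_i=\{|\tilde k-k_0-i|\le R\}$, for $i$ a multiple of $2R+1$, are disjoint. One of them has $\bar{\mathbb P}_0(E_i)\le1/J$. Since $\bar{\mathbb P}_i$ is a mixture over members of $\mathcal S(\kappa,\lambda)$ with $k_0+i$ spikes,
$$\limsup_n\inf_{\mathcal S(\kappa,\lambda)}\mathbb P(|\tilde k-k|\le R)\le\frac1J+\frac{T\epsilon}{\theta}.$$
Let $\epsilon\to0$ and then $J\to\infty$. All matrices used have $\sigma^2=1$ and spikes in $[\lambda,\Lambda]$. ∎

### 6.3 Consistency proof

**Proof of Theorem 3.1.** Here $c\kappa<1$, and we may take $\mathbf\Sigma$ diagonal with $\sigma^2=1$. Put
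$$g_0=\min_{0\le t\le\kappa}\int_1^\lambda\Big(1-\frac{c(1-t)}{(x-1)^2}-\frac{ct\lambda^2}{(\lambda-x)^2}\Big)_+dx,\qquad\epsilon_0=\frac{g_0}{(1+\sqrt c)^2}.$$
The integral is continuous in $t$, and it is positive because $\lambda>\lambda^*$. So $g_0>0$. For $\epsilon<\epsilon_0$, it suffices to show that along every sequence in $\mathcal S(\kappa,\lambda)$,
$$\frac{l_k}{l_{k+1}}\ge1+\epsilon_0-o_P(1)\ \ (\text{if }k\ge1),\qquad\max_{k<j<\kappa p}\frac{l_j}{l_{j+1}}\le1+o_P(1).\tag{10}$$

**Case I: bounded spikes.** Pass to a subsequence on which $k/p\to t$ and $\nu_n\to\nu$. Then $\nu$ has mass $a=c(1-t)$ at $1$ and mass $b=ct$ on $[\lambda,\infty)$.

On $(1,\lambda)$, $\psi'$ is concave and is at least the bracket in the definition of $g_0$. So the set where $\psi'>0$ is an interval $(x_1,x_2)$, and $\psi(x_2-)-\psi(x_1)\ge g_0$. Lemma 2.1(iii) gives
$$l_{k+1}\le\psi(x_1)+o_P(1),\qquad l_k-l_{k+1}\ge g_0-o_P(1).$$
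Interlacing gives $l_{k+1}\le(1+\sqrt c)^2+o_P(1)$, and the first part of (10) follows.

For the second part, suppose first that $a>0$. Let $z>0$ lie outside $\operatorname{supp}\mu$, and put $x=\omega(z)$.

- If $x>0$, then $\mu(z,\infty)=\nu(x,\infty)$. This is Lemma 2.1(ii) and (iii), applied to matrices with spectrum in $\operatorname{supp}\nu$. The value is either $c$ or at most $b$.
- If $x<0$, then $\psi'>0$ on $(-\infty,x]$. So $(-\infty,z]$ misses the support and $\mu(z,\infty)=1$.

In neither case is $\mu(z,\infty)$ in $(b,\bar c)$. Hence $Q(u)=\sup\{z:\mu(z,\infty)\ge u\}$ is continuous and positive on $(b,\bar c)$. Since $\psi'(x_1)=0$, the point $\psi(x_1)$ is in the support, and so $Q(b+)=\psi(x_1)$.

If $\kappa<1$, then $c\kappa<\bar c$. Convergence of quantiles, monotonicity of $l_j$ and the upper bound on $l_{k+1}$ now give the second part of (10).

If $\kappa=1$, then $c<1$, and we also need to control the lower end. The function $\psi'$ is positive on an interval $(0,x_0)\subset(0,1)$ and vanishes at $x_0$. Lemma 2.1(iii) gives $l_p\ge\psi(x_0)-o_P(1)$, and $\psi(x_0)=Q(c-)>0$. The same conclusion follows.

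Finally, if $a=0$, then $\kappa=1$, and $\Gamma_c(1,\lambda)<1$ gives $\psi'(1)>0$. Applying Lemma 2.1(iii) on both sides of $1$ shows that $l_{k+1}$ and $l_p$ both converge to $\psi(1)>0$.

**Case II: arbitrary spikes.** Write $\mathbf Y=\mathbf Z\mathbf\Sigma^{1/2}$ and $\mathbf W=\mathbf Z^T\mathbf Z/n$. Truncate the spikes at $M>\lambda$ to obtain $\mathbf\Sigma_M$. Let $l_j^M$ be the corresponding sample eigenvalues, built from the same $\mathbf Z$.

Let $\mathbf P$ project on the spike coordinates. Since $c\kappa<1$, whp the corresponding columns of $\mathbf Z/\sqrt n$ have smallest singular value bounded away from zero. Also $\|\mathbf W\|\le C$ whp. The triangle inequality then gives $\mathbf P\preceq C(\mathbf W+\mathbf I-\mathbf P)$, and so
$$\mathbf\Sigma^{-1}\preceq\mathbf\Sigma_M^{-1}\preceq\mathbf\Sigma^{-1}+\mathbf P/M\preceq(1+C/M)\mathbf\Sigma^{-1}+(C/M)\mathbf W.$$
The min–max formula for $v^T\mathbf Wv/v^T\mathbf\Sigma^{-1}v$ yields
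$$l_j^M\le l_j\le l_j^M\{1+C(1+l_j)/M\}.$$
For $j>k$ we have $l_j\le\|\mathbf W\|$. So (10) follows from Case I on letting $M\to\infty$.

For the last assertion, take $\lambda^{(i)}\downarrow\lambda^*$ and suitable $\epsilon^{(i)}\downarrow0$. Choose $n_1<n_2<\cdots$ so that $\hat k_{\epsilon^{(i)}}$ has error probability at most $1/i$ on $\mathcal S(\kappa,\lambda^{(i)})$ for all $n\ge n_i$. Set $\epsilon_n=\epsilon^{(i)}$ for $n_i\le n<n_{i+1}$. The classes are nested, so this sequence works for every $\lambda>\lambda^*$. ∎

### 6.4 Proof for AIC-type criteria

**Proof of Theorem 3.4.** Let $t=\min\{\kappa,(1+\sqrt c)/2\}$, so that $0<t<1$ and $\Gamma_c(t,\lambda^*)=1$. Put $a=c(1-t)$, $b=ct$ and $k=\lceil tp\rceil-2$. With $U=l_{k+1}/\bar l_k$ and $m=p-k$,
$$\mathrm{IC}_k-\mathrm{IC}_{k+1}+(\pi_{n,k+1}-\pi_{n,k})=-\log U-(m-1)\log\frac{m-U}{m-1}.\tag{11}$$
For bounded $U$ the right side is $h(U)+O(1/m)$. We find the limit of $U$ in two models.

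**Model I: $k$ very strong spikes.** For fixed $n$, let the spikes tend to infinity. The last $p-k$ eigenvalues of $n\mathbf S_n$ converge to those of a Schur complement, which has the Wishart law $W_{p-k}(n-k,\mathbf I)$. For spikes growing fast enough with $n$, therefore,
$$U\to U_\infty=\big(1+\sqrt{a/(1-b)}\big)^2\quad\text{in probability}.$$

**Model II: $k+1$ spikes equal to $\lambda>\lambda^*$.** In the notation of Section 6.3, $\psi'(x_2)=0$, so Lemma 2.1 gives $l_{k+1}\to\psi(x_2)$.

We compute the mean of the lower cluster by a change of variables, as in Mestre (2008). Take a circle around this cluster that meets the real axis at $\psi(x')$ and $\psi(x'')$, where $0<x'<x_0$ and $x_1<x''<x_2$. The map $\omega$ preserves each half-plane. So the image of the circle winds once around $1$, and not around $0$ or $\lambda$. Hence
$$\bar l_k\to\frac1{2\pi\mathrm i\,a}\oint\frac{z\,dz}{\omega(z)}=\frac1a\operatorname*{Res}_{x=1}\frac{\psi(x)\psi'(x)}{x}=1-\frac{b\lambda}{\lambda-1}.$$
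Thus $U\to U(\lambda)=\psi(x_2)/\{1-b\lambda/(\lambda-1)\}$.

**Comparison of the limits.** As $\lambda\downarrow\lambda^*$, $x_2$ tends to the unique minimizer $1+u$ of $G$ on $(1,\lambda^*)$. Put
$$A=\frac{u}{\lambda^*-1},\qquad B=1-A,\qquad\gamma=1-\frac1{\lambda^*},\qquad w=1+B+B^2.$$
The equations $G=1$ and $G'=0$ at $1+u$ give $a=Au^2$ and $b=B^3\gamma^2$. Substituting, $\psi(1+u)=(1+u)^3/\lambda^*$, and
$$\lim_{\lambda\downarrow\lambda^*}U(\lambda)=\frac{(1+u)^3}{1+uw},\qquad U_\infty=(1+uv)^2,\qquad v:=\sqrt{\frac{A}{1-B^3\gamma^2}}\le1.$$

Let $F=1+(3-v)u+u^2/v$. Direct expansion gives
$$(1+uv)F-(1+u)^3=u^2(1-v)^3/v\ge0.$$
Using $u(v^{-2}-w)=B^3\gamma(1+\gamma)$, we also get
$$(1+uv)(1+uw)-F=u\big[v\{(1-B^3\gamma)+(1-B^3\gamma^2)\}-A(2+B)\big].$$
By the arithmetic–geometric mean inequality, the first term in the bracket is at least
$$2\sqrt{A(1-B^3\gamma)}>2A\sqrt w>A(2+B).$$
So $(1+u)^3<(1+uv)^2(1+uw)$. We may therefore fix $\lambda>\lambda^*$ with $1\le U(\lambda)<U_\infty$.

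Let $h_0$ be the midpoint of $h(U(\lambda))<h(U_\infty)$. Along those $n$ for which $\pi_{n,k+1}-\pi_{n,k}\le h_0$, (11) shows that whp $M_{k+1}$ is preferred to the true $M_k$ in Model I. Along the remaining $n$, whp $M_k$ is preferred to the true $M_{k+1}$ in Model II. Both models belong to $\mathcal S(\kappa,\lambda)$, which proves the theorem. ∎
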